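# Exact and best approximate variational principles for the modified system of variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified system of variational inequality problems can be solvable when its variational inequalities have no common solution. We ask what its solutions then minimize, and we treat $N$ problems coupled through any irreducible stochastic matrix $W$. For systems of projections in a Hilbert space of dimension at least two, the solutions have a variational characterization if and only if $W$ is reversible. Otherwise, every functional that they always minimize is constant off the diagonal. For $d$-inverse strongly monotone mappings and step size $\zeta\in(0,2d)$, we construct a seminorm in which every solution is at most $\kappa$ times as dispersed as any selection of solutions of the individual problems. The factor $\kappa$ is a numerical radius. In dimension at least $N+3$, no functional that is positive off the diagonal and bounded by a multiple of the diameter has a smaller factor. For the modified system we give $\kappa$ and the seminorm in closed form, and we apply them to the split minimization problem.

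**MSC:** 47J20; 47H09; 47A12; 90C25

**Keywords:** Modified system of variational inequalities; Variational characterization; Reversible matrix; Numerical radius; Metric projection

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$. For $D:C\to H$, we write $VI(C,D)$ for the set of $x\in C$ such that $\langle Dx,v-x\rangle\ge0$ for all $v\in C$. Given $d>0$, the mapping $D$ is *$d$-inverse strongly monotone* if
$$\langle Dx-Dy,x-y\rangle\ge d\|Dx-Dy\|^2,\qquad \forall x,y\in C.$$

Ceng, Wang and Yao [6] studied a cyclic system of two variational inequalities, and Kangtunyakarn [11] modified it by a parameter $a$. Sripattanet and Kangtunyakarn [15, 16] considered the version with three mappings. In fixed point form, this *modified system* is
$$\begin{cases}x^*=P_C(I-\zeta D_1)(ax^*+(1-a)y^*),\\ y^*=P_C(I-\zeta D_2)(ax^*+(1-a)z^*),\\ z^*=P_C(I-\zeta D_3)x^*.\end{cases}\tag{1}$$
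Their split problem (SMSVIP) also requires $(Ax^*,Ay^*,Az^*)$ to solve a second system of this form, where $A$ is a bounded linear operator.

The convergence theorem of [16] assumes that the sets $VI(C,D_i)$ have a common point. For $a<1$ this forces $x^*=y^*=z^*$. However, (1) can be solvable without a common point, as happens in the numerical example of [16] (see Example 5.1). This leads to the following question.

> When the sets $VI(C,D_i)$ do not meet, in what sense is a solution of (1) a best compromise between them, and what does the parameter $a$ contribute?

We study it for general weights. Let $N\ge2$ and let $W=(w_{ij})$ be an irreducible $N\times N$ matrix with nonnegative entries and row sums $1$. For $x\in H^N$ put $(Wx)_i=\sum_jw_{ij}x_j$. We consider the problem of finding $x\in C^N$ such that
$$x_i=P_C(I-\zeta D_i)(Wx)_i,\qquad i=1,\dots,N.\tag{2}$$
The modified system with $N$ mappings corresponds to the matrix $W_{N,a}$ given by
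$$(W_{N,a}x)_i=ax_1+(1-a)x_{i+1},\qquad x_{N+1}=x_1,\quad a\in[0,1).\tag{3}$$
If $C=H$ and $D_i=\zeta^{-1}(I-P_{K_i})$ for nonempty closed convex sets $K_i$, then $VI(C,D_i)=K_i$ and (2) becomes
$$x_i=P_{K_i}(Wx)_i,\qquad i=1,\dots,N.\tag{4}$$

For $W=W_{N,0}$, the solutions of (4) are the limit cycles of periodic projections [9]. When $N=2$, they minimize $\|x_1-x_2\|$ over $K_1\times K_2$ [8]. Baillon, Combettes and Cominetti proved that this does not extend to longer cycles.

**Theorem 1.1** ([2, Theorem 2.3]) *Let $\dim H\ge2$, $N\ge3$ and $W=W_{N,0}$. There is no $\Phi:H^N\to\mathbb R$ whose minimizers over $K_1\times\dots\times K_N$ are, for all nonempty closed convex sets $K_i$, exactly the solutions of (4).*

Quadratic characterizations are known for other weights, such as the complete graph [2, Corollary 3.2] and the star, treated recently by Censor and Reem [7]. For scalar network games, Bayer, Kozics and Szőke [4, Theorem 4.6] showed that a *quadratic* best-response potential exists exactly when the weights can be rescaled to a symmetric matrix. Bounds on the inefficiency of equilibria for a *prescribed* cost are also well developed; see [5, 13, 14]. In the present paper the functional is not prescribed and need not be quadratic.

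We prove three results.

1. For $\dim H\ge2$, system (4) has a variational characterization exactly when $W$ is reversible. In every other case, any functional minimized by the solutions is constant off the diagonal (Theorem 3.1). This contains Theorem 1.1, with a weaker hypothesis and a stronger conclusion.
2. For every $W$, the solutions of (2) with $d$-inverse strongly monotone mappings and $\zeta\in(0,2d)$ satisfy an approximate variational principle. For $\dim H\ge N+3$, its factor $\kappa$ is the smallest possible among all dispersions in the sense of Definition 2.1 (Theorem 3.2).
3. For $W_{N,a}$ with $N\ge3$, we compute $\kappa$ and the functional explicitly (Theorem 3.3). The factor grows linearly in $N$ when $a=0$, whereas $\kappa^2\le 1/\big(a(1-\frac{\zeta}{2d})\big)$ for every $N$ when $a>0$.

Section 4 applies these results to the split minimization problem, and Section 5 gives examples.

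## 2 Preliminaries

We write $\mathbf 1=(1,\dots,1)$, $\Delta=\{c\mathbf 1:c\in H\}$, $\operatorname{diam}x=\max_{i,j}\|x_i-x_j\|$ and $L=I-W$. Fix a positive vector $\mu$ with $\mu^TW=\mu^T$; it is unique up to a factor. The matrix $W$ is *reversible* if $\mu_iw_{ij}=\mu_jw_{ji}$ for all $i,j$.

Put $\langle x,y\rangle_\mu=\sum_i\mu_i\langle x_i,y_i\rangle$. Direct expansion and the convexity of $\|\cdot\|^2$ give
$$\sum_i\mu_i(Lx)_i=0,\qquad E(x):=\langle Lx,x\rangle_\mu=\frac12\sum_{i,j}\mu_iw_{ij}\|x_i-x_j\|^2,\qquad \|Lx\|_\mu^2\le2E(x).\tag{5}$$
By irreducibility, $E$ vanishes only on $\Delta$ and every $L_{ii}$ is positive. On $\mathbb R^N$, the kernel of $L$ is $\mathbb R\mathbf 1$ and its range is $V=\{r:\sum_i\mu_ir_i=0\}$. By the characterization of projections, $x\in\prod_iK_i$ solves (4) if and only if
$$\langle (Lx)_i,v-x_i\rangle\ge0,\qquad\forall v\in K_i,\ i=1,\dots,N.\tag{6}$$

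We treat two settings together.

- **Setting (V).** The system is (2), the $D_i$ are $d$-inverse strongly monotone, and $\zeta\in(0,2d)$. We put $S_i=VI(C,D_i)$ and $\tau=\zeta/(4d)$.
- **Setting (P).** The system is (4). We put $S_i=K_i$ and $\tau=0$.

The parameters $W$, $d$, $\zeta$ are fixed, while the *data* $C,D_i$ (or $K_i$) vary. In both settings $q:=1-2\tau>0$, and (5) gives
$$B(x):=E(x)-\tau\|Lx\|_\mu^2\ge qE(x).$$
Regard $\mathbb C$ as a Euclidean plane, put $(\xi,\eta)_\mu=\sum_i\mu_i\xi_i\overline{\eta_i}$, and define
$$\kappa=\kappa(W,\tau)=\max_{\xi\in\mathbb C^N\setminus\mathbb C\mathbf 1}\frac{|(L\xi,\xi)_\mu|}{B(\xi)}.\tag{7}$$
The maximum exists because the quotient is unchanged by scaling $\xi$ or adding a constant to it.

**Definition 2.1**

(a) A function $\Phi:H^N\to\mathbb R$ is *compatible* with $W$ if, whenever $K_1,\dots,K_N$ are compact segments or points, at least one solution of (4) minimizes $\Phi$ over $\prod_iK_i$.

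(b) A function $\Phi:H^N\to[0,\infty)$ is a *dispersion* if it is positive off $\Delta$ and $\Phi\le c\operatorname{diam}$ for some constant $c$.

(c) A pair $(x,y)$ is *admissible* if, for some data, $x$ solves the system and $y\in\prod_iS_i$.

No continuity, convexity or symmetry is assumed in (a) or (b). The diameter, the perimeter and the standard deviation are examples of dispersions.

**Lemma 2.2** ([1]) *Let $X$ be a complex square matrix with $|\langle X\xi,\xi\rangle|\le\|\xi\|^2$ for all $\xi$. Then there is a Hermitian matrix $Z$ such that*
$$\begin{pmatrix}I-Z&X^*\\X&I+Z\end{pmatrix}\ge0.$$

**Lemma 2.3** ([10]) *As $(u_1,\dots,u_{N-1})$ runs over the unit sphere of $\mathbb C^{N-1}$, the sum $\sum_{j=1}^{N-2}u_{j+1}\overline{u_j}$ fills the closed disc with center $0$ and radius $\cos(\pi/N)$.*

**Lemma 2.4** *Every admissible pair satisfies $B(x)\le\langle Lx,y\rangle_\mu$.*

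*Proof* In setting (P) this follows from (6). In setting (V), put $u_i=(Wx)_i\in C$, $r_i=x_i-u_i$ and $\delta_i=D_iu_i-D_iy_i$. We use, in order, (2), the inclusion $y_i\in VI(C,D_i)$, and inverse strong monotonicity:
$$\langle r_i,y_i-x_i\rangle\ge\zeta\langle D_iu_i,x_i-y_i\rangle\ge\zeta\langle\delta_i,x_i-y_i\rangle\ge\zeta d\|\delta_i\|^2+\zeta\langle\delta_i,r_i\rangle\ge-\tau\|r_i\|^2.$$
Multiply by $\mu_i$ and sum over $i$. □

The remaining lemmas concern a relation on $H^N$. Write $x\to y$ if
$$\langle(Lx)_i,y_i-x_i\rangle\ge0\quad\text{for all }i$$
and, for at least one index $i$, either the inequality is strict or $y_i=x_i$. Write $x\preceq y$ if a finite chain of arrows leads from $x$ to $y$. Both relations are preserved when the two sides are multiplied by the same positive number or translated by the same element of $\Delta$.

**Lemma 2.5** *If $\Phi$ is compatible with $W$ and $x\preceq y$, then $\Phi(x)\le\Phi(y)$.*

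*Proof* We may assume $x\to y$. By (6), $x$ solves (4) for $K_i=[x_i,y_i]$, so it is enough to show that this solution is unique.

Let $x'$ be any solution. Adding the inequalities (6) for $x$ and $x'$ gives $E(x'-x)\le0$. Hence $x'=x+c\mathbf 1$, and $c=t_i(y_i-x_i)$ with $t_i\ge0$ for each $i$. The numbers $\langle(Lx)_i,c\rangle$ are nonnegative and have weighted sum zero by (5), so they all vanish. At the index singled out in the definition of $x\to y$, this forces $c=0$. □

We say that $c\in H$ *splits* $y\in H^N$ if, for some $f\in H$, the numbers $\langle f,y_i-c\rangle$ are all nonzero and do not all have the same sign.

**Lemma 2.6** *Let $\dim H\ge2$ and $x,y\notin\Delta$.*

(a) *The points that split $y$ are dense in $H$.*

(b) *If $c$ splits $y$, then there are $\varepsilon_0>0$ and a neighborhood of $(c,y)$ such that $c'\mathbf 1+\varepsilon x\preceq y'$ for all $(c',y')$ in that neighborhood and all $\varepsilon\in(0,\varepsilon_0]$.*

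*Proof* (a) Choose $y_j\ne y_k$. Let $c$ differ from every $y_i$ and lie off the line through $y_j$ and $y_k$. Since $y_j-c$ and $y_k-c$ are linearly independent, some $f$ gives them opposite signs. A small perturbation of $f$ makes all the numbers $\langle f,y_i-c\rangle$ nonzero.

(b) By translation we may take $c=c'=0$. Let $f$ be as in the definition. After a small perturbation of $f$, there is a unit vector $e\perp f$ with $\langle(Lx)_i,e\rangle\ne0$ whenever $(Lx)_i\ne0$. Put $t_i=\operatorname{sign}\langle(Lx)_i,e\rangle$. Since $Lx\neq0$, we have $x\to(Rt_ie)_i$ for large $R$.

The numbers $\langle f,y_i\rangle$ take both signs, so some vector of $V$ has the same sign pattern. Hence there is $s\in\mathbb R^N$ with $s_1=0$ and $(Ls)_i\langle f,y_i\rangle>0$ for all $i$. Put $z_i=Rt_ie+R's_if$. As $e\perp f$ and $s_1=0$, we have $(Rt_ie)_i\to z$.

For large $R'$ we have $\langle(Lz)_i,y_i\rangle>0$ for all $i$. Then $\langle(Lz)_i,y_i'-\varepsilon z_i\rangle>0$ for all $y'$ near $y$ and all small $\varepsilon>0$. Therefore $\varepsilon x\preceq\varepsilon z\to y'$. □

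The next proof uses the polygonal spiral of [2]. It also uses the classical link between symmetrizable matrices and invariant forms of reflection groups; see [17].

**Lemma 2.7** *Let $\dim H\ge2$, and suppose that $W$ is not reversible. Then there are $\xi\notin\Delta$ and $y^n\preceq\xi$, all having their coordinates on one fixed line, such that $\operatorname{diam}y^n\to\infty$.*

*Proof* Identify a plane in $H$ with $\mathbb C$, and let $\chi_1,\dots,\chi_N$ be the standard basis of $\mathbb C^N$. Define
$$J_ix=\frac{(Lx)_i}{L_{ii}}\chi_i,\qquad g_i(\lambda)=I+(\lambda-1)J_i\quad(\lambda\in\mathbb C).$$
Since $J_i^2=J_i$, we have $g_i(\lambda)g_i(\lambda')=g_i(\lambda\lambda')$. If $\operatorname{Re}\lambda\ge1$, then $x\to g_i(\lambda)x$ for every $x\in\mathbb C^N$.

Let $0<t<1$. The number $t^{-1/n}e^{\mathrm i\pi/n}$ is an $n$th root of $-1/t$, and its real part is at least $1$ for large $n$. Hence $x\preceq g_i(-1/t)x$ for all $x$, or equivalently
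$$g_i(-t)x\preceq x,\qquad\forall x\in\mathbb C^N.\tag{8}$$

The real involutions $g_i(-1)=I-2J_i$ fix $\mathbf 1$, so they generate a group $\Gamma$ acting on $\mathbb R^N/\mathbb R\mathbf 1$. Suppose that $\Gamma$ is bounded. Its closure is then compact and preserves an inner product $[\cdot,\cdot]$, for which each $J_i$ is self-adjoint. The identity $[J_i\chi_j,\chi_i]=[\chi_j,J_i\chi_i]$ reads
$$m_iL_{ij}=[\chi_j,\chi_i],\qquad m_i:=[\chi_i,\chi_i]/L_{ii}>0.$$
Thus $m_iw_{ij}=m_jw_{ji}$ for all $i,j$. Summing over $i$ shows that $m$ is a multiple of $\mu$, so $W$ is reversible, a contradiction.

Hence some $\xi\in\mathbb R^N\setminus\mathbb R\mathbf 1$ has an unbounded $\Gamma$-orbit modulo constants. Every element of $\Gamma$ is a finite product of the $g_i(-1)$. Replace each factor by $g_i(-t)$ with $t$ close to $1$. By (8), this produces real vectors $y^n\preceq\xi$ of arbitrarily large diameter. □

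## 3 Main results

**Theorem 3.1** *Let $\dim H\ge2$, and let $W$ be an irreducible stochastic matrix.*

(i) *If $W$ is reversible, then for all nonempty closed convex sets $K_i$ the solutions of (4) are exactly the minimizers of $E$ over $\prod_iK_i$.*

(ii) *If $W$ is not reversible, then every function compatible with $W$ is constant on $H^N\setminus\Delta$. In particular, no function has the property in* (i), *even if only compact segments and points $K_i$ are considered.*

*Part* (ii) *applies to $W_{N,a}$ for all $N\ge3$ and $a\in[0,1)$.*

*Proof* (i) The operator $L$ is self-adjoint for $\langle\cdot,\cdot\rangle_\mu$, so the convex function $E$ has gradient $2L$. Its optimality condition over $\prod_iK_i$ is (6).

(ii) Take $\xi$ and $y^n$ from Lemma 2.7 and put $d_n=\operatorname{diam}y^n$. Along a subsequence, $v^n=(y^n-y^n_1\mathbf 1)/d_n$ converges to some $v$ of diameter $1$. Let $c$ split $v$. By Lemma 2.6(b), there is a large $n$ such that
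$$c'\mathbf 1+(2/d_n)\xi\preceq v^n\quad\text{for all }c'\text{ near }c.$$
Multiply by $d_n$ and add $y_1^n\mathbf 1$. This gives $h\mathbf 1+2\xi\preceq y^n\preceq\xi$ for all $h$ in a nonempty open subset of $H$.

By Lemma 2.6(a), we can choose $h$ so that $-h$ splits $\xi$. Then $\eta=\xi+h\mathbf 1$ is split by $0$ and satisfies $2\eta\preceq\eta$. Scaling and iterating, we obtain
$$2^k\eta\preceq2^{-k}\eta,\qquad\forall k\ge1.$$

Now let $x,y\notin\Delta$. We claim that $x\preceq y$. After translating both, we may assume that $0$ splits $y$. For large $k$, Lemma 2.6(b) gives $2^{-k}x\preceq\eta$ and $2^{-k}\eta\preceq y$. Hence
$$x\preceq2^k\eta\preceq2^{-k}\eta\preceq y.$$
By Lemma 2.5 and symmetry, every compatible $\Phi$ satisfies $\Phi(x)=\Phi(y)$.

For compact segments, (4) has a solution by Brouwer's theorem. A function with the property in (i) would therefore be compatible, and so constant off $\Delta$. Take $e\neq0$, $K_1=[e,2e]$ and $K_i=\{0\}$ for $i\ge2$. Every point of $\prod_iK_i$ would be a minimizer, but by (6) only $(e,0,\dots,0)$ is a solution.

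Finally, $W_{N,a}$ is not reversible when $N\ge3$, because $w_{23}>0=w_{32}$. □

*Remark 1* The assumption on the dimension is needed. Let $H=\mathbb R$ and let $x\notin\Delta$ solve (4). By irreducibility, $(Lx)_i>0$ at some largest coordinate and $(Lx)_j<0$ at some smallest one. By (6), $K_i\subset[x_i,\infty)$ and $K_j\subset(-\infty,x_j]$. Hence the diameter is compatible with every $W$.

We now determine how close the solutions come to being minimizers.

**Theorem 3.2** *Let $W$ be an irreducible stochastic matrix. Consider setting* (V) *or* (P), *and let $\kappa$ be given by (7).*

(i) *There is a quadratic form $G(x)=\sum_{i,j}g_{ij}\langle x_i,x_j\rangle$, whose coefficients depend only on $W$ and $\tau$, such that $\sqrt G$ is a dispersion and, for all data, every solution $x$ satisfies*
$$G(x)\le\kappa^2\inf_{y\in S_1\times\dots\times S_N}G(y).\tag{9}$$
*In setting* (P) *one can take $G=E$.*

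(ii) *Let $\dim H\ge N+3$. If a dispersion $\Phi$ and a constant $k$ satisfy $\Phi(x)\le k\,\Phi(y)$ for all admissible pairs, then $k\ge\kappa$. In setting* (V), *this remains true when $C$ is required to be a polytope and the $D_i$ are required to be gradients of convex quadratic functions.*

*Proof* (i) Equip $V$ with $\langle\cdot,\cdot\rangle_\mu$. The operator $L$ is a bijection of $V$, and $B$ is the quadratic form of a positive definite operator $\mathsf B$ on $V$. By (7), the operator
$$X=\kappa^{-1}\mathsf B^{-1/2}L\mathsf B^{-1/2}$$
has numerical radius $1$ on the complexification of $V$. Take $Z$ from Lemma 2.2. Since $X$ is real, averaging $Z$ with its complex conjugate lets us assume that $Z$ is real.

Define $G(v)=\langle(I+Z)\mathsf B^{1/2}v,\mathsf B^{1/2}v\rangle_\mu\ge0$. Testing the block matrix on $(\mathsf B^{1/2}x,-\kappa\mathsf B^{1/2}y)$ gives
$$2\langle Lx,y\rangle_\mu\le2B(x)-G(x)+\kappa^2G(y),\qquad\forall x,y\in V.\tag{10}$$
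If $G(v)=0$, then (10) with $y=tv$, $t\in\mathbb R$, shows that $v\perp L(V)=V$. So $G$ is positive definite on $V$.

Extend $G$ to $\mathbb R^N$ by making it invariant under the addition of constants, and let $(g_{ij})$ be its matrix. Then (10) holds on $\mathbb R^N$. Summing over coordinates in an orthonormal basis, it holds on $H^N$, where $\sqrt G$ is a dispersion. Lemma 2.4 and (10) now give (9).

If $\tau=0$, then $\kappa X-I$ is skew-adjoint. Thus $X$ is normal, $\|X\|=1$, and we may take $Z=0$. This gives $G=E$.

(ii) Fix $\lambda>1/\kappa$. We shall construct $x\notin\Delta$ and a similarity $\sigma$ of $H$, with ratio $\lambda$, such that $(x,\sigma x)$ is admissible.

*Step 1: the pair.* Let $\xi$ attain the maximum in (7). Choose $\omega\in\mathbb C$ with $|\omega|=1$ and
$$\operatorname{Re}(L\xi,\omega\xi)_\mu=|(L\xi,\xi)_\mu|=\kappa B(\xi).$$
Identify a plane in $H$ with $\mathbb C$. Let $U$ be multiplication by $\omega$ on this plane and the identity on its orthogonal complement. Choose orthonormal vectors $e_0,\dots,e_N$ in that complement, and put $x_i=\xi_i+\varepsilon e_i$ and $r=Lx$. For small $\varepsilon>0$ we have $\lambda\langle r,Ux\rangle_\mu>B(x)$. Equivalently, the numbers
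$$\eta_i=\langle r_i,\lambda Ux_i-x_i\rangle+\tau\|r_i\|^2$$
have a positive $\mu$-weighted mean $\eta$.

If $\sum_it_ir_i=0$, then the components along $e_1,\dots,e_N$ give $t^TL=0$, so $t$ is a multiple of $\mu$. Hence $c\mapsto(\langle r_i,c\rangle)_i$ maps $\operatorname{span}\{r_i\}$ onto $V$. Choose $c$ in this span with $\langle r_i,c\rangle=\eta-\eta_i$ for all $i$. For $R>0$, put
$$\sigma v=\lambda Uv+c+Re_0,\qquad y_i=\sigma x_i,\qquad p_i=y_i-x_i.$$
Since $r_i\perp e_0$, we have, for every $R$,
$$\langle r_i,p_i\rangle+\tau\|r_i\|^2=\eta>0,\qquad\langle p_i,e_0\rangle=R.\tag{11}$$
In setting (P), the pair $(x,y)$ is admissible by (6), with $K_i=[x_i,y_i]$.

*Step 2: the data in setting* (V). Let $C$ be the convex hull of all the points $x_j$ and $y_j$. Put
$$\hat e_i=e_i-R^{-1}\langle e_i,p_i\rangle e_0,\qquad\hat r_i=r_i-R^{-1}\langle r_i,p_i\rangle e_0,\qquad\delta_i=q\hat r_i-r_i.$$
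Both $\hat e_i$ and $\hat r_i$ are orthogonal to $p_i$. Let $u_i=(Wx)_i=x_i-r_i$. Since $u_i-y_i=-p_i-r_i$, (11) gives
$$b_i:=\langle\delta_i,u_i-y_i\rangle=\langle r_i,p_i\rangle+2\tau\|r_i\|^2=\eta+\tau\|r_i\|^2>0.$$
On the other hand, $\|\delta_i\|^2=4\tau^2\|r_i\|^2+O(R^{-2})$. Fix $R$ so large that $\|\delta_i\|^2\le4\tau b_i$ for all $i$.

For $j\ne i$ we have $\langle\hat e_i,x_j-x_i\rangle=-\varepsilon$ and $\langle\hat e_i,y_j-y_i\rangle=-\lambda\varepsilon$. Therefore, for large $M$, the linear functionals given by
$$n_i=M\hat e_i\qquad\text{and}\qquad m_i=M\hat e_i+q\hat r_i$$
attain their maxima over $C$ at both $x_i$ and $y_i$. Define
$$f_i(v)=\frac1\zeta\left(\frac{\langle\delta_i,v-y_i\rangle^2}{2b_i}-\langle m_i,v\rangle\right),\qquad D_i=\nabla f_i.$$
The Hessian of $f_i$ is positive semidefinite, with norm $\|\delta_i\|^2/(\zeta b_i)\le4\tau/\zeta=1/d$. Hence $D_i$ is $d$-inverse strongly monotone.

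Since $\zeta D_iy_i=-m_i$, we have $y_i\in VI(C,D_i)$. Moreover,
$$u_i-\zeta D_iu_i=u_i-\delta_i+m_i=x_i+n_i,$$
and the projection of this point onto $C$ is $x_i$. Thus $(x,y)$ is admissible.

*Step 3: iteration.* Applying $\sigma$ to both members preserves admissibility. Indeed, replace $K_i$ by $\sigma K_i$, or replace $C$ and $f_i$ by $\sigma C$ and $\lambda^2f_i\circ\sigma^{-1}$. So every pair $(\sigma^nx,\sigma^{n+1}x)$ is admissible. If $\Phi\le c_0\operatorname{diam}$, then
$$0<\Phi(x)\le k^n\Phi(\sigma^nx)\le c_0(k\lambda)^n\operatorname{diam}x,\qquad\forall n\ge1.$$
Hence $k\lambda\ge1$. Letting $\lambda\downarrow1/\kappa$ completes the proof. □

*Remark 2* The number $\kappa(W,0)$ is the sector constant of the nonsymmetric Dirichlet form $\langle L\cdot,\cdot\rangle_\mu$; see [12]. It equals $1$ exactly when $W$ is reversible. The bound (9) for $\tau=0$ is in the spirit of [13], and (10) is a local smoothness inequality of the kind used in [14]. Theorem 3.2 additionally finds the best functional for each step size and proves that no dispersion improves on it. Part (i) holds in every dimension, but we do not claim that $\kappa$ is always optimal when $\dim H<N+3$.

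For the modified system, both $\kappa$ and $G$ can be written down.

**Theorem 3.3** *Let $W=W_{N,a}$ with $N\ge3$ and $a\in[0,1)$. Consider setting* (V) *or* (P), *and put*
$$\rho=\sqrt{1-a}\,\cos\frac\pi N,\qquad\gamma=\frac{a\tau}{q},\qquad\theta=\min\{\gamma,\rho(1+\rho)\}.$$
*Then*
$$\frac1{\kappa^2}=\begin{cases}q\left(a+q(1-a)\sin^2\dfrac\pi N\right)&\text{if }\gamma\le\rho(1+\rho),\\[2mm]\left(q+\dfrac{a\tau}{1+\rho}\right)^2&\text{otherwise.}\end{cases}\tag{12}$$
*In particular, $\kappa=1/(q\sin\frac\pi N)$ if $a=0$, and $\kappa^2\le1/(qa)$ if $a>0$. With $\mu_i=(1-a)^{i-1}$, inequality (9) holds for*
$$G(x)=E(x)+2\theta\sum_{j=1}^{N-1}\alpha_j(1-a)^j\|x_{j+1}-x_1\|^2,\qquad\alpha_j=\frac{\sin\frac{(j+1)\pi}N}{2\cos\frac\pi N\,\sin\frac{j\pi}N}.\tag{13}$$

*Proof* It follows from (3) that $\mu^TW=\mu^T$. Let $s=\sqrt{1-a}$. For $x,y\in H^N$ and $0\le j\le N$, put
$$u_j=s^j(x_{j+1}-x_1),\qquad v_j=s^j(y_{j+1}-y_1),$$
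so that $u_0=u_N=v_0=v_N=0$. Write $|u|^2=\sum_j\|u_j\|^2$. By (3), $s^j(Lx)_{j+1}=u_j-su_{j+1}$ for $0\le j\le N-1$. Together with (5), this gives
$$\langle Lx,y\rangle_\mu=\sum_{j=1}^{N-1}\langle u_j-su_{j+1},v_j\rangle,\qquad\|Lx\|_\mu^2=2E(x)-a|u|^2,\qquad B(x)=q\big(E(x)+\gamma|u|^2\big).\tag{14}$$

*The constant.* For $x=\xi\in\mathbb C^N\setminus\mathbb C\mathbf 1$, the same computation gives
$$(L\xi,\xi)_\mu=(1-z)|u|^2,\qquad z=\frac{s}{|u|^2}\sum_ju_{j+1}\overline{u_j}.$$
By Lemma 2.3, $z$ fills the disc $|z|\le\rho$. For fixed $t=\operatorname{Re}z$, the number $|1-z|$ is largest on the boundary circle. Hence
$$q^2\kappa^2=\max_{|t|\le\rho}\frac{1+\rho^2-2t}{(1+\gamma-t)^2}.$$
The derivative of the quotient has the sign of $\rho^2-\gamma-t$, so the maximum is attained at $t=\rho^2-\theta$. With $\ell=\sqrt{1-\rho^2+2\theta}$, we obtain
$$\kappa=\frac{\ell}{q(1-\rho^2+\gamma+\theta)}.\tag{15}$$
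This is (12). By the inequality of arithmetic and geometric means, (15) also yields
$$\kappa^{-2}\ge q^2(1-\rho^2+2\gamma)=q\left(a+q(1-a)\sin^2\frac\pi N\right)\ge qa.$$

*The functional.* Put
$$\beta_j=1-\alpha_j=\frac{\sin\frac{(j-1)\pi}N}{2\cos\frac\pi N\,\sin\frac{j\pi}N}.$$
Then $\alpha_j,\beta_j\ge0$, $\alpha_{N-1}=\beta_1=0$, and $2\rho\sqrt{\alpha_j\beta_{j+1}}=s$ for $1\le j\le N-2$. Consider
$$F(x,y)=2\big(E(x)+\theta|u|^2\big)-G(x)+G(y)-2\ell\langle Lx,y\rangle_\mu.$$
Using (14) and $1+2\theta=\ell^2+\rho^2$, we get
$$\begin{aligned}F={}&\sum_{j=1}^{N-1}\Big[\alpha_j\big(\|u_j-\ell v_j\|^2+\rho^2\|v_j\|^2\big)+\beta_j\big(\|v_j-\ell u_j\|^2+\rho^2\|u_j\|^2\big)\Big]\\&-s\sum_{j=1}^{N-2}\Big[\langle u_j-\ell v_j,u_{j+1}\rangle+\langle v_j,v_{j+1}-\ell u_{j+1}\rangle\Big]\\={}&\sum_{j=1}^{N-2}\Big[\big\|\sqrt{\alpha_j}(u_j-\ell v_j)-\rho\sqrt{\beta_{j+1}}\,u_{j+1}\big\|^2+\big\|\rho\sqrt{\alpha_j}\,v_j-\sqrt{\beta_{j+1}}(v_{j+1}-\ell u_{j+1})\big\|^2\Big]\ge0.\end{aligned}$$

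We claim that
$$E(x)+\theta|u|^2\le\kappa\ell B(x).\tag{16}$$
If $\theta=\gamma$, then $\kappa\ell=1/q$ and (16) is an equality. Otherwise $\theta=\rho(1+\rho)<\gamma$, and (15) gives
$$q\kappa\ell=\frac{1+\rho+\theta}{1+\rho+\gamma}.$$
Lemma 2.3, applied to the numbers $\|u_j\|$, shows that $E(x)\le(1+\rho)|u|^2$. Since $t\mapsto(t+\theta)/(t+\gamma)$ is increasing on $[0,\infty)$, (16) follows from (14).

Finally, let $(x,y)$ be admissible. From $F(x,\kappa y)\ge0$, Lemma 2.4 and (16), we conclude that
$$G(x)\le\kappa^2G(y)+2\big(E(x)+\theta|u|^2\big)-2\kappa\ell B(x)\le\kappa^2G(y).\qquad\square$$

## 4 Application

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. For $i=1,2,3$, let $f_i:H_1\to\mathbb R$ and $\bar f_i:H_2\to\mathbb R$ be convex, with gradients that are Lipschitz with constants $1/d$ and $1/\bar d$, respectively.

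In the split problem of [16, Section 4], the triple $(x^*,y^*,z^*)$ solves (1) with $D_i=\nabla f_i$. Its image under $A$ solves the corresponding system for $Q$, $\nabla\bar f_i$ and a step size $\bar\zeta$. Put
$$\Psi_\theta(x,y,z)=(1+a+4\theta)\|x-y\|^2+(1-a)\big(\|y-z\|^2+\|z-x\|^2\big).$$

**Theorem 4.1** *Let $a\in[0,1)$, $\zeta\in(0,2d)$ and $\bar\zeta\in(0,2\bar d)$. Let $(\theta,\kappa)$ and $(\bar\theta,\bar\kappa)$ be the constants of Theorem 3.3 for $N=3$, with $\tau=\zeta/(4d)$ and $\tau=\bar\zeta/(4\bar d)$, respectively. Put $S_i=\operatorname{argmin}_Cf_i$ and $\bar S_i=\operatorname{argmin}_Q\bar f_i$. Then every solution of the split problem satisfies*
$$\Psi_\theta(x^*,y^*,z^*)\le\kappa^2\inf_{S_1\times S_2\times S_3}\Psi_\theta,\qquad\Psi_{\bar\theta}(Ax^*,Ay^*,Az^*)\le\bar\kappa^2\inf_{\bar S_1\times\bar S_2\times\bar S_3}\Psi_{\bar\theta}.$$

*Proof* By the Baillon–Haddad theorem [3], the gradient of a convex function on a Hilbert space is $d$-inverse strongly monotone whenever it is $1/d$-Lipschitz. By convexity, $S_i=VI(C,\nabla f_i)$ and $\bar S_i=VI(Q,\nabla\bar f_i)$. For $N=3$ we have $\alpha_1=1$ and $\alpha_2=0$, so (13) equals $\frac{1-a}2\Psi_\theta$. Apply Theorem 3.3 in each space. □

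If the sets $S_i$ have a common point, the first infimum is zero. Then $x^*=y^*=z^*$, and (1) shows that this point lies in every $S_i$. The consistent case treated in [16] is thus the case in which the bound vanishes.

One might hope to recover an exact principle by letting the functional depend on the objectives as well. Their values and gradients at the points $x_i$ are not enough.

**Theorem 4.2** *Let $C=H$, $\dim H\ge2$ and $\zeta>0$. Let $W$ be irreducible and not reversible, for instance $W=W_{3,a}$ with $a\in[0,1)$. There is no $\Theta:H^N\times\mathbb R^N\times H^N\to\mathbb R$ such that, for all convex $f_i$ with $1/\zeta$-Lipschitz gradients, the solutions of (2) with $D_i=\nabla f_i$ are exactly the minimizers over $H^N$ of*
$$x\mapsto\Theta\big(x,(f_i(x_i))_i,(\nabla f_i(x_i))_i\big).$$

*Proof* Suppose that $\Theta$ exists. For compact segments or points $K_i$, take $f_i=\operatorname{dist}(\cdot,K_i)^2/(2\zeta)$. Then (2) becomes (4), which has a solution. All solutions lie in $\prod_iK_i$, where the values and gradients of the $f_i$ vanish. Hence the solutions are exactly the minimizers of $\Theta(\cdot,0,0)$ over $\prod_iK_i$. This contradicts Theorem 3.1(ii). □

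## 5 Examples and numerical results

**Example 5.1** We take the data of [16, Example 5.1] in the first space. They are
$$C=\{v\in\mathbb R^2:1\le2v_1+v_2\le7\},\qquad a=\zeta=\tfrac12,\qquad D_iv=v-c_i,$$
with $c_1=(2,-1)$, $c_2=(3,\frac52)$ and $c_3=(-2,6)$. The sets $VI(C,D_i)=\{P_Cc_i\}$ consist of the three distinct points
$$(2,-1),\qquad(\tfrac{12}5,\tfrac{11}5),\qquad(-2,6).$$
So the common solution hypothesis of [16, Theorem 3.1] fails. Nevertheless, (1) is solved by $x^*=(2,0)$, $y^*=(2,2)$, $z^*=(0,3)$.

Here $d=1$, $q=\frac34$ and $\theta=\gamma=\frac1{12}$, so $\kappa^2=\frac{128}{75}$. The functional of Theorem 3.3 is a multiple of
$$11\|x-y\|^2+3\|y-z\|^2+3\|z-x\|^2.$$
This expression equals $98$ at the solution and $410.8$ at the three points above, in agreement with (9).

**Example 5.2** For three projections, (12) gives $\kappa^2=4/(3+a)$. We show that this can be attained in the plane. Let $a=\frac15$, so that $\kappa^2=\frac54$, and consider the lines
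$$K_1=\{v_1=0\},\qquad K_2=\{3v_1-4v_2=6\},\qquad K_3=\{v_1+2v_2=5\}.$$
The triple $x=\big((0,0),(2,0),(1,2)\big)$ solves (4), and
$$y=\big((0,\tfrac12),(\tfrac85,-\tfrac3{10}),(\tfrac85,\tfrac{17}{10})\big)$$
belongs to $K_1\times K_2\times K_3$. The form $E$ is a multiple of
$$3\|x_1-x_2\|^2+2\|x_2-x_3\|^2+2\|x_3-x_1\|^2,$$
which equals $32$ at $x$ and $\frac{128}5$ at $y$. So equality holds in (9).

In complex notation, $y_j=\frac{4-2\mathrm i}5x_j+\frac{\mathrm i}2$, and this similarity has ratio $1/\kappa$. By Step 3 of the proof of Theorem 3.2, no dispersion has a smaller factor for $W_{3,1/5}$, even in $\mathbb R^2$.

Table 1 shows how the parameter $a$ controls the factor for projections.

**Table 1** Values of $\kappa^2=\big(1-(1-a)\cos^2\frac\pi N\big)^{-1}$ in setting (P)

| $a$ | $N=3$ | $N=10$ | $N=100$ | $N\to\infty$ |
|---|---|---|---|---|
| $0$ | 1.333 | 10.472 | 1013.5 | $\infty$ |
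| $0.2$ | 1.250 | 3.618 | 4.980 | 5 |
| $0.5$ | 1.143 | 1.826 | 1.998 | 2 |
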